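\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\ff}{\mathbf f}
\newcommand{\bg}{\mathbf g}
\newcommand{\bq}{\mathbf q}
\newcommand{\bc}{\mathbf c}
\newcommand{\I}{\mathbf I}
\newcommand{\ETP}{\mathrm{ETP}}
\newcommand{\EFP}{\mathrm{EFP}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{Limits of Shape-Constrained Multiple Testing When the Alternatives Vary along the Prior Ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Auxiliary information often ranks $m$ hypotheses before they are tested. Cao, Chen and Zhang exploit such a ranking by shape-constrained maximum likelihood, and obtain the Hellinger rate $m^{-1/3}$ when all non-null $p$-values share one decreasing density. We determine how far this approach extends when the alternatives become stochastically weaker down the list. The $p$-values are independent and uniform under the null, and the alternative densities are decreasing, obey a moment bound and vanish near one. Fitting a common alternative can then push the false discovery rate arbitrarily close to one. Maximizing the likelihood under the correct constraints is consistent but not rate optimal. Its worst-case rate, for the densities and for the plug-in local false discovery rates, is exactly $m^{-1/6}$, whereas the minimax rate is $m^{-1/5}$ and is attained by binning. For a common-alternative model with $d\le m^{1/6}$ ordered groups, its Hellinger error is of exact order $(d/m)^{1/5}$. Finally, under marginal false discovery rate control at a strictly feasible level $\alpha\le1/5$, with suitable constants in the assumptions, the minimax loss relative to the oracle is of order $m^{2/3}$ true discoveries. No smoothness is assumed, and none of the rates carries a logarithmic factor.
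\end{abstract}

\noindent\textbf{Keywords:} Bracketing entropy, Grenander estimator, Local false discovery rate, Minimax lower bound, Nonparametric maximum likelihood, Stochastic order.

\section{Introduction}

When thousands of hypotheses are examined together, errors are usually measured by the false discovery rate (FDR) \cite{bh}. In the two-group model \cite{efron}, the best rules for the marginal FDR threshold the local false discovery rate (Lfdr) \cite{sc}. The quality of a data-driven version of such a rule therefore depends on how well the Lfdr can be estimated.

Covariates often indicate which hypotheses are promising. They can be used through weights \cite{ih,lb}, masked $p$-values \cite{lf} or a covariate-dependent mixture \cite{deb}. Cao, Chen and Zhang \cite{ccz} assume that the prior null probability increases along a ranked list and that all non-null $p$-values have the same decreasing density. They maximize the likelihood under these two constraints, with no bandwidth or penalty, and prove the Hellinger rate $m^{-1/3}$. Under further conditions they deduce asymptotic FDR control and oracle power.

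Many covariates, such as read counts and allele frequencies, also affect the power of a test, so that the alternative changes along the list. Section 5.2 of \cite{ccz} points out that this problem needs further structure. It proposes to fit one alternative in each of $K$ bins, but gives no theory and no rule for $K$. The concluding section of \cite{ccz} reports that the common-alternative fit showed no FDR inflation in simulations with \emph{consistent effects}, in which higher-ranked hypotheses also have stronger signals. Consistent effects are themselves a shape constraint: the power curves are ordered. It is natural to ask whether the likelihood method and its guarantees survive when this constraint replaces the common alternative.

In this paper we answer that question in three parts. (i) Consistent effects do not protect the common-alternative fit. We give an example in which its FDR is arbitrarily close to one. (ii) Our main result is that maximum likelihood under the correct constraints is not rate optimal. Under the moment and support conditions of \cite{ccz}, its worst-case rate is exactly $m^{-1/6}$. The minimax rate is $m^{-1/5}$, and binning attains it with $K\asymp m^{2/5}$. The worst case for maximum likelihood already occurs inside the model of \cite{ccz}, with grouped hypotheses and a triangular alternative density. (iii) We determine the cost in power. The regret averaged over Lfdr thresholds has minimax order $m^{3/5}$, and worst-case order $m^{2/3}$ for maximum likelihood. At one fixed, strictly feasible marginal FDR level $\alpha\le1/5$, the minimax loss is of order $m^{2/3}$ true discoveries, for the range of constants given in Theorem \ref{thm:level}.

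The closest work on the failure of likelihood methods is that of Kur, Gao, Guntuboyina and Sen \cite{kur}. Following the specially constructed examples of Birg\'e and Massart \cite{bm}, they show that convex least squares is suboptimal in dimension five and higher, and they find its rate up to logarithms. We borrow their strategy of comparing a piecewise simple truth with a nearby function at which the constraints are slack. The present problem has only two variables, the rank and the $p$-value, and the estimator is a maximum likelihood estimator over unbounded densities. The main new tool is an envelope inequality for ordered concave distribution functions (Lemma \ref{lem:env}), which gives global and local entropy bounds without logarithms.

Estimation under a stochastic order has mostly concerned distribution functions and quantiles \cite{md}, or the stronger likelihood ratio order \cite{md2}. An upper bound with exponent $1/6$ appears in \cite{henzi}, for a two-step estimator of distribution functions under the increasing concave order; both the estimator and the target differ from ours. In multiple testing, Grenander estimators within bins are used in \cite{ih}, and asymptotic power optimality for a fixed number of groups is proved in \cite{durand}.

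Section \ref{sec:model} describes the model and the example in (i). Section \ref{sec:est} contains the estimation results and Section \ref{sec:power} the power analysis. Section \ref{sec:sum} concludes. The technical lemmas and all proofs are in the Appendix.

\section{Multiple testing with varying alternatives}\label{sec:model}

\subsection{The model}

Let $x_i$ be the $p$-value of the $i$th hypothesis, and let $\theta_i=1$ if that hypothesis is non-null and $\theta_i=0$ otherwise. Throughout, the pairs $(x_i,\theta_i)$ are independent, $P(\theta_i=0)=\pi_{0i}$, and null $p$-values are uniform. Given $\theta_i=1$, $x_i$ has density $f_{1i}$. The marginal density and the Lfdr are
\[
f^i=\pi_{0i}+(1-\pi_{0i})f_{1i},\qquad L_i=\frac{\pi_{0i}}{f^i(x_i)}.
\]
Let $\mathcal D$ be the set of nonincreasing, left-continuous densities on $(0,1]$. The distribution function of a density is denoted by the matching capital letter. Fix $a\in(0,1]$, $B\ge4$, $\varepsilon\in(0,1/4]$ and $a_0\in[1/2,1)$, and consider the following conditions.
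\begin{enumerate}
\item[(A1)] $\pi_{01}\le\dots\le\pi_{0m}$, each $f_{1i}$ lies in $\mathcal D$, and $F_{11}\ge\dots\ge F_{1m}$.
\item[(A2)] $\int_0^1f_{1i}^{1+a}\le B$ for all $i$.
\item[(A3)] $\pi_{0i}\ge\varepsilon$ and $f_{1i}=0$ on $(a_0,1]$ for all $i$.
\end{enumerate}
Condition (A1) expresses consistent effects. Conditions (A2) and (A3) are adapted from Section 3.3 of \cite{ccz}. The support condition identifies $\pi_{0i}$, and our Hellinger upper bounds do not need (A3). In particular, they cover one-sided $z$-tests with bounded, ordered effect sizes. Let $\mathcal P_m$ be the set of models satisfying (A1)--(A3).

Since $F^i(x)-x=(1-\pi_{0i})\{F_{1i}(x)-x\}$, under (A1) the vector $\ff=(f^1,\dots,f^m)$ belongs to the convex set
\[
\mathcal C_m=\{\bg\in\mathcal D^m:G^1\ge\dots\ge G^m\}.
\]
Every element of $\mathcal C_m$ arises in this way, as one sees by taking $\pi_{0i}=0$. We use the distances
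\[
H_m^2(\bg,\ff)=\frac1{2m}\sum_{i=1}^m\int\big(\sqrt{g^i}-\sqrt{f^i}\big)^2,\qquad
\|\bg-\ff\|_m=\frac1m\sum_{i=1}^m\int|g^i-f^i|,
\]
which satisfy $\|\bg-\ff\|_m\le2\sqrt2H_m(\bg,\ff)$. For estimates $\hat L_i$ of the Lfdr, put
\[
\Delta_1=\frac1m\sum_{i=1}^m|\hat L_i-L_i|,\qquad \Delta_2=\frac1m\sum_{i=1}^m(\hat L_i-L_i)^2\ge\Delta_1^2.
\]
The FDR and power theorems of \cite{ccz} rest on their Condition (C3), which is $\Delta_1\to0$ in probability. The positive constants $c$ and $C$ may change from line to line and depend only on the fixed parameters.

\subsection{Fitting a common alternative}

Let $\hat q^i=\hat\pi_{0i}+(1-\hat\pi_{0i})\hat f_1$ maximize the likelihood over $0\le\hat\pi_{01}\le\dots\le\hat\pi_{0m}\le1$ and $\hat f_1\in\mathcal D$. The refined estimates in Section 3.3 of \cite{ccz}, with the admissible cutoff $b_m=a_0$, are
\[
\breve\pi_{0i}=\frac1{1-a_0}\int_{a_0}^1\hat q^i,\qquad \hat L_i=\frac{\breve\pi_{0i}}{\hat q^i(x_i)}.
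\]
The step-up procedure rejects the $k$ hypotheses with the smallest $\hat L_i$, where $k$ is the largest number for which their average is at most $\alpha$.

\begin{proposition}\label{prop:fdr}
Let $\alpha\in(0,1)$ and $p\in(0,1/2)$. For some $a_0<1$ there are models in $\mathcal P_m$, with $\pi_{0i}=1-p$ and two alternative densities that do not depend on $m$, in which this procedure has $\liminf_{m\to\infty}\mathrm{FDR}\ge1-2p$.
\end{proposition}

In the example, the fit mistakes stronger signals at the top of the list for more numerous ones, and it makes discoveries although every true Lfdr is at least $1-2p$. There is no conflict with the theorems of \cite{ccz}, which assume a common alternative. The proposition does not address the additional ad hoc calibration used in their software.

\section{Estimating the densities and the Lfdr}\label{sec:est}

\subsection{The best possible rate}\label{sec:bin}

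Split the list into $K=\lceil m^{2/5}\rceil$ consecutive bins $S_1,\dots,S_K$ whose sizes differ by at most one. For $i\in S_k$, let $\check f^i$ be the Grenander estimator computed from the $p$-values in $S_k$, that is, their maximum likelihood estimator over $\mathcal D$. Let
\begin{equation}\label{eq:storey}
\hat\pi_{0i}=\frac{\#\{j\in S_k:x_j>a_0\}}{(1-a_0)|S_k|}
\end{equation}
be Storey's estimator \cite{storey} in that bin. From now on, the \emph{plug-in Lfdr} of a density estimator $\bg$ is $\hat L_i=\min\{1,\hat\pi_{0i}/g^i(x_i)\}$, with $\hat\pi_{0i}$ as in (\ref{eq:storey}).

\begin{theorem}\label{thm:minimax}
(a) For all large $m$, any density estimator $\tilde\ff$ and any statistics $\hat L_1,\dots,\hat L_m$ satisfy
\[
\sup_{\mathcal P_m}E\|\tilde\ff-\ff\|_m\ge cm^{-1/5},\qquad \sup_{\mathcal P_m}E\Delta_1\ge cm^{-1/5}.
\]
This remains true if it is known that $\pi_{0i}=1/2$ for all $i$.

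(b) Under (A1) and (A2), $EH_m^2(\check\ff,\ff)\le Cm^{-2/5}$. If (A3) also holds, the plug-in Lfdr of $\check\ff$ satisfies $E\Delta_2\le Cm^{-2/5}$.
\end{theorem}

Thus no method keeps the rate $m^{-1/3}$ once the alternatives vary, and binning is rate optimal.

\subsection{The maximum likelihood estimator}

The direct extension of the method of \cite{ccz} maximizes the likelihood subject to (A1) alone:
\begin{equation}\label{eq:mle}
\hat\ff\in\mathop{\rm arg\,max}_{\bg\in\mathcal C_m}\sum_{i=1}^m\log g^i(x_i).
\end{equation}
Interpolating each $G^i$ linearly between $0$, the observed $p$-values and $1$ preserves the constraints and does not lower the likelihood. Hence (\ref{eq:mle}) reduces to a concave maximization over a compact polytope, and a maximizer exists. Our results hold for any measurable choice of maximizer.

\begin{theorem}\label{thm:mle}
Under (A1) and (A2),
\[
P\{H_m(\hat\ff,\ff)>Cm^{-1/6}\}\le\exp(-m^{1/3}).
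\]
If (A3) also holds, the plug-in Lfdr of $\hat\ff$ satisfies $E\Delta_2\le Cm^{-1/3}$.
\end{theorem}

The next example shows that the gap between Theorems \ref{thm:minimax} and \ref{thm:mle} is real.

\begin{example}\label{ex:stair}
Divide the list into $d$ consecutive groups whose sizes differ by at most one. For $i$ in the $k$th group, let
\[
\pi_{0i}=\frac14+\frac k{2d},\qquad f_{1i}(x)=f_1(x)=4(1-2x)_+.
\]
This model lies in $\mathcal P_m$. It has a common alternative, and is an instance of the grouped ordering in Section 5.1 of \cite{ccz}.
\end{example}

\begin{theorem}\label{thm:stair}
(a) In Example \ref{ex:stair}, there are absolute constants $c,C>0$ such that, as $m\to\infty$ and uniformly over $1\le d\le m^{1/6}$,
\[
P\Big\{c(d/m)^{1/5}\le\|\hat\ff-\ff\|_m\le2\sqrt2H_m(\hat\ff,\ff)\le C(d/m)^{1/5}\Big\}\to1.
\]

(b) If $d=\lfloor m^{1/6}\rfloor$, the plug-in Lfdr of $\hat\ff$ satisfies $P(\Delta_1\ge cm^{-1/6})\to1$. The same holds if (\ref{eq:storey}) is replaced by the true $\pi_{0i}$, or by any estimates whose mean absolute error is $o_p(m^{-1/6})$.
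\end{theorem}

Taking $d=\lfloor m^{1/6}\rfloor$ and using Theorem \ref{thm:mle} gives the exact worst-case rate.

\begin{corollary}\label{cor:mle}
For the maximum likelihood estimator and its plug-in Lfdr,
\[
\sup_{\mathcal P_m}EH_m(\hat\ff,\ff)\asymp\sup_{\mathcal P_m}E\Delta_1\asymp m^{-1/6},
\]
while both minimax risks are of order $m^{-1/5}$.
\end{corollary}

\begin{remark}
The exponent in Theorem \ref{thm:stair} has a simple origin. Inside a group of $n=m/d$ hypotheses, the order constraints are tight at the truth. Tilting the null probability by $\tau$ across the group costs about $\tau^2$ in log-likelihood per observation, and it opens a gap of about $\tau/n$ between consecutive distribution functions. The gap leaves room to raise the density by about $(\tau/n)^{1/3}$ at a fixed fraction of the data points. The likelihood therefore accepts a bias in return for the freedom to overfit, and the two effects balance at $\tau\asymp n^{-1/5}$. The tilt must fit between adjacent groups, which requires $d\lesssim m^{1/6}$.
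\end{remark}

\section{Power analysis}\label{sec:power}

Write $\ETP$ and $\EFP$ for the expected numbers of true and false positives of a rule, so that $\mathrm{mFDR}=\EFP/(\ETP+\EFP)$, with $0/0=0$.

\subsection{Regret across thresholds}

For $\lambda\in(0,1)$, the oracle rule $\I\{L_i\le\lambda\}$ maximizes $\lambda\ETP-(1-\lambda)\EFP$ \cite{sc}. Given a jointly measurable family of rules $\delta_i(\lambda)\in\{0,1\}$, let $\mathrm{Reg}(\lambda)$ be its shortfall from that maximum.

\begin{corollary}\label{cor:reg}
We have $\inf_\delta\sup_{\mathcal P_m}\int_0^1\mathrm{Reg}(\lambda)d\lambda\asymp m^{3/5}$, and thresholding the plug-in Lfdr of $\check\ff$ attains this order. Thresholding the plug-in Lfdr of $\hat\ff$ gives $\sup_{\mathcal P_m}\int_0^1\mathrm{Reg}(\lambda)d\lambda\asymp m^{2/3}$.
\end{corollary}

\subsection{A fixed level}

Fix $\alpha\in(0,1)$. For $\bc\in[0,1]^m$, consider the rule that rejects when $x_i\le c_i$, and put $\Psi(\bc)=\alpha\ETP(\bc)-(1-\alpha)\EFP(\bc)$. The value of the oracle problem in Section 2.1 of \cite{ccz} is
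\[
\ETP^*=\max\{\ETP(\bc):\Psi(\bc)\ge0\}.
\]
We use a quantitative form of their feasibility condition (C2), with a fixed $s>0$.
\begin{enumerate}
\item[(A4)] $\Psi(\bc^0)\ge sm$ for some $\bc^0\in[0,1]^m$.
\end{enumerate}

\begin{theorem}\label{thm:level}
The following hold for all large $m$.

(a) There is a procedure, depending only on $\alpha$ and $a_0$, that has $\mathrm{FDR}\le\alpha$ under (A1) and (A3). If (A4) also holds, it has $\mathrm{mFDR}\le\alpha$ and $\ETP\ge\ETP^*-Cm^{2/3}$.

(b) Let $\alpha\le1/5$, $s\le\alpha/100$ and $B\ge2/\alpha$. If a procedure has $\mathrm{mFDR}\le\alpha$ in every model satisfying (A1)--(A4), then $\ETP\le\ETP^*-cm^{2/3}$ in one of these models.
\end{theorem}

The procedure in (a) uses about $m^{1/3}$ bins. The loss exceeds the minimax order in Corollary \ref{cor:reg} because, once $\alpha$ is fixed, a model can place a positive fraction of the $L_i$ very close to the oracle threshold. Part (b) is stated for the mFDR, as is the oracle problem. Under an FDR constraint, compound rules can beat this oracle \cite{nw}.

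\section{Summary and discussions}\label{sec:sum}

Ordered power curves provide enough structure to learn the Lfdr when the alternatives vary, but the likelihood method of \cite{ccz} does not carry over intact. With a common alternative it can lose FDR control, and with ordered alternatives it overfits at a polynomial cost in rate. Binning with $K\asymp m^{2/5}$ is minimax and needs only one Grenander estimator per bin.

These are statements about orders of magnitude. The factor $m^{1/30}$ between the two rates grows slowly, and we have not studied finite-sample behavior. We have also not shown that maximum likelihood is suboptimal at one prescribed FDR level; Corollary \ref{cor:reg} concerns the average over thresholds. That question, and the effect of dependence among the $p$-values, are not settled here.

\appendix
\section{Appendix}

Probabilities involving uncountable suprema are understood as outer probabilities. We fix a $C^2$ function $\beta$ on $\mathbb R$ that vanishes outside $(-1,1)$ and satisfies $|\beta|,|\beta'|,|\beta''|\le1$ and $\beta'(0)>0$.

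\subsection{Technical lemmas}

By entropy at scale $u$ we mean the logarithm of the smallest number of brackets of size at most $u$ that cover a class. We use two published results. The first follows by rescaling Theorem 2.7.5 of \cite{vw}: the nonincreasing functions from $(0,b]$ to $[0,v]$ have $L_2(dx)$ entropy at most
\begin{equation}\label{eq:mono}
Cv\sqrt b/u,\qquad u>0.
\end{equation}
The second is the tail form of Theorem 6.8 of \cite{massart}, for bounded functions.

\begin{lemma}\label{lem:max}
Let $Y_1,\dots,Y_M$ be independent. Consider a class of arrays $\varphi=(\varphi_1,\dots,\varphi_M)$ with $|\varphi_i|\le2$ and $\|\varphi\|\le\sigma\le2$, where $\|\varphi\|^2=M^{-1}\sum_iE\varphi_i(Y_i)^2$. Let $\mathbb H(u)$ be its entropy in this norm, and put $W=\sup_\varphi\sum_i\{\varphi_i(Y_i)-E\varphi_i(Y_i)\}$. For every $t>0$, with probability at least $1-e^{-t}$,
\[
W\le C\Big\{\sqrt M\int_0^\sigma\sqrt{\mathbb H(u)\wedge M}\,du+\mathbb H(\sigma)+\sigma\sqrt{Mt}+t\Big\},
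\]
where $C$ is absolute.
\end{lemma}

In particular, if $\mathbb H(u)\le A_1/u+A_3/u^3$, then with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:max}
W\le C\big\{M^{2/3}A_3^{1/3}+\sqrt{M(A_1+t)}\big\}.
\end{equation}
Indeed, take $\sigma=2$ and integrate if $A_1,A_3,t\le M$, and use $W\le4M$ otherwise.

For an interval $I=[\lambda_0,\lambda_1]\subset[0,\infty)$, let $[y]_I$ be the point of $I$ closest to $y$. For $g\in\mathcal D$, define
\[
\mathcal E_I(g)=\int_I\int_0^1\{g(x)\wedge\lambda\}\,dx\,\frac{d\lambda}\lambda,
\qquad\text{so that}\qquad 0\le\mathcal E_I(g)\le\int_I(1\wedge\lambda^{-1})d\lambda.
\]
The next lemma shows that this one number controls the pointwise oscillation of a whole block of densities. Its proof writes a divergence as a mixture of threshold losses, a device familiar from scoring rules \cite{schervish}.

\begin{lemma}\label{lem:env}
For $\bg\in\mathcal C_m$, the sequence $\mathcal E_I(g^i)$ is nondecreasing, and for $k\le l$,
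\[
\int_0^1\Big(\max_{k\le i\le l}\sqrt{[g^i]_I}-\min_{k\le i\le l}\sqrt{[g^i]_I}\Big)^2dx\le4\{\mathcal E_I(g^l)-\mathcal E_I(g^k)\}.
\]
\end{lemma}

\begin{proof}
Put
\[
T_\lambda(g)=\int(g-\lambda)_+=1-\int(g\wedge\lambda)=\max_x\{G(x)-\lambda x\}.
\]
The last form shows that $T_\lambda(g^i)$ is nonincreasing in $i$, which gives the first claim.

Let $v$ be the pointwise maximum or minimum of $g^k,\dots,g^l$. For fixed $\lambda$, the sets $\{g^i>\lambda\}$ are nested intervals starting at $0$. Hence $\{v>\lambda\}=\{g^j>\lambda\}$ for some $j\in[k,l]$. If $b$ is the length of this interval, then
\begin{align*}
\int|g^k-\lambda|\,\big|\I\{g^k>\lambda\}-\I\{v>\lambda\}\big|\,dx
&=T_\lambda(g^k)-\{G^k(b)-\lambda b\}\\
&\le T_\lambda(g^k)-\{G^j(b)-\lambda b\}\\
&=T_\lambda(g^k)-T_\lambda(g^j)\le T_\lambda(g^k)-T_\lambda(g^l).
\end{align*}
Integrate over $I$ against $d\lambda/\lambda$. For $\lambda\in I$ we have $|y-\lambda|/\lambda\ge|\sqrt{[y]_I}-\sqrt\lambda|/\sqrt\lambda$. The integral of the latter over the interval between $[y]_I$ and $[z]_I$ is $(\sqrt{[y]_I}-\sqrt{[z]_I})^2$. By Fubini's theorem,
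\[
\int\big(\sqrt{[g^k]_I}-\sqrt{[v]_I}\big)^2\le\mathcal E_I(g^l)-\mathcal E_I(g^k).
\]
Apply this to both choices of $v$ and use the triangle inequality.
\end{proof}

Under (A1) and (A2), convexity gives $\int(f^i)^{1+a}\le B$. Hence $f^i(x)\le\Gamma(x):=(B/x)^{1/(1+a)}$. In the next lemma, an array indexed by $S$ is measured in the norm $(|S|^{-1}\sum_{i\in S}\int\varphi_i^2dx)^{1/2}$.

\begin{lemma}\label{lem:ent}
(a) Let $S$ be a union of $\nu$ disjoint intervals of indices $[k_j,l_j]$, and let $V>0$ and $0<b\le1$. Let $\bg$ range over the elements of $\mathcal C_m$ with $\sum_j\{\mathcal E_I(g^{l_j})-\mathcal E_I(g^{k_j})\}\le V$. The arrays $(\sqrt{[g^i]_I})_{i\in S}$, restricted to $(0,b]$, have entropy at most $C\sqrt{\lambda_1b}\,(\nu/u+V/u^3)$.

(b) For $u\le2$, the arrays $(\sqrt{g^i\wedge4\Gamma})_{i\le m}$ have entropy at most $C/u^3$ as $\bg$ ranges over $\mathcal C_m$. They have entropy at most $CK/u$ as $\bg$ ranges over the elements of $\mathcal D^m$ that are constant in $i$ on each of $K$ given bins.
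\end{lemma}

\begin{proof}
(a) Put $\ell=|S|u^2/(36V)$. Cut each interval into consecutive pieces of $\lfloor\ell\rfloor\vee1$ indices, the last piece possibly shorter. There are at most $\nu+72V/u^2$ pieces. On each piece, form the pointwise maximum and minimum of the functions $\sqrt{[g^i]_I}$. They coincide on pieces with one index. By Lemma \ref{lem:env}, the array of their differences has squared norm at most $4\ell V/|S|=u^2/9$. Each maximum and minimum is nonincreasing with values in $[0,\sqrt{\lambda_1}]$, so (\ref{eq:mono}) brackets it to accuracy $u/3$. The upper functions for the maxima and the lower functions for the minima form a bracket of size at most $u$. Counting the choices gives the bound.

(b) Let $I_0=[0,1]$ and $I_j=[4^{j-1},4^j]$ for $j\ge1$. Then
\[
\sqrt{g\wedge4\Gamma}=\sum_{j\ge0}\Big(\sqrt{[g]_{I_j}}\wedge\sqrt{[4\Gamma]_{I_j}}-\sqrt{\min I_j}\Big).
\]
The $j$th term vanishes for $x>b_j:=1\wedge B4^{-(j-2)(1+a)}$, and $\sqrt{4^jb_j}\le C2^{-aj}$. Bracket this term to accuracy $u_j=u/\{2(j+1)^2\}$, so that $\sum u_j\le u$. For $\mathcal C_m$, part (a) with $\nu=1$ and $V=2$ gives entropy at most $C2^{-aj}/u_j^3$. For the binned class, (\ref{eq:mono}) gives $CK2^{-aj}/u_j$. In either case one bracket suffices for all large $j$, and summing over $j$ proves the claim.
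\end{proof}

Define the bounded function
\[
\rho(r)=2(\sqrt{r\wedge4}-1),\qquad\text{for which}\qquad|\rho(r)|\asymp1\wedge|\log r|.
\]
We work with a convex set $\mathcal K$ and a reference vector $\bq\in\mathcal K$ in two settings. In the first, $\mathcal K=\mathcal C_m$ and $\bq=\ff$. In the second, $\mathcal K$ is the binned class of Lemma \ref{lem:ent}(b) and $\bq=\bar\ff$, where $\bar f^i$ is the average of the $f^j$ over the bin containing $i$. For $\bg\in\mathcal K$, put
\[
Z(\bg)=\frac1m\sum_{i=1}^m\Big\{\rho(g^i/q^i)(x_i)-\int\rho(g^i/q^i)f^i\Big\},
\]
with $\rho(g^i/q^i)=2$ where $q^i=0$. In the second setting, sums of expectations of arrays that are constant on bins are the same under $\ff$ and $\bq$. Hence, in both settings,
\begin{equation}\label{eq:mom}
\frac1m\sum_i\int\rho(g^i/q^i)f^i\le-2H_m^2(\bg,\bq),\qquad
\frac1m\sum_i\int\rho^2(g^i/q^i)f^i\le8H_m^2(\bg,\bq).
\end{equation}
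Moreover, $\rho(g^i/q^i)$ is a nondecreasing function of $\sqrt{g^i\wedge4\Gamma}$ with Lipschitz constant $2/\sqrt{q^i}$. The bounds of Lemma \ref{lem:ent}(b) therefore hold for the arrays $\rho(g^i/q^i)$ in the norm of Lemma \ref{lem:max}. In the first setting the same is true of Lemma \ref{lem:ent}(a), with $I=[0,16]$ and $b=1$, provided that all $f^i\le4$.

The next lemma is a variant of the basic inequality for convex models in \cite{vdg}.

\begin{lemma}\label{lem:basic}
In either setting, let $\hat\bg$ maximize the likelihood over $\mathcal K$. Almost surely,
\begin{equation}\label{eq:basic1}
2H_m^2(\hat\bg,\bq)+\frac1{4m}\sum_i\rho^2(\hat g^i/q^i)(x_i)\le Z(\hat\bg),
\end{equation}
and every $\bg\in\mathcal K$ with $g^i\le2q^i$ for all $i$ satisfies
\begin{equation}\label{eq:basic2}
\frac1m\sum_i\log\frac{g^i(x_i)}{q^i(x_i)}\le Z(\hat\bg).
\end{equation}
\end{lemma}

\begin{proof}
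Differentiating the log-likelihood along the segment from $\hat\bg$ to $\bg\in\mathcal K$ gives
\[
\sum_i\{1-g^i(x_i)/\hat g^i(x_i)\}\ge0.
\]
We have $1-1/r\le\rho(r)-\rho^2(r)/4$. For $r=z^2\le4$ the difference is $(z-1)^2(2z+1-z^2)/z^2\ge0$, and for $r\ge4$ the right side equals $1$. Taking $\bg=\bq$ and using (\ref{eq:mom}) proves (\ref{eq:basic1}).

For $0<t\le2$, we have $\log t+1-t/r\le(\log r)\wedge2\le\rho(r)$. Apply this at each $x_i$ with $t=g^i/q^i$ and $r=\hat g^i/q^i$, sum, and use (\ref{eq:mom}) to obtain (\ref{eq:basic2}).
\end{proof}

The last lemma is the two-point step of Assouad's method \cite{assouad}, in a form that allows the loss to depend on $x_i$. It extends to randomized procedures by conditioning.

\begin{lemma}\label{lem:two}
Let two models have marginal densities $f_\pm^j$ with $\sum_j\int(f_+^j-f_-^j)^2/f_-^j\le1/2$. If nonnegative statistics satisfy $U_++U_-\ge w(x_i)$ for some $i$ and some function $w\ge0$, then
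\[
E_+U_++E_-U_-\ge\frac12\int w\,(f_+^i\wedge f_-^i).
\]
\end{lemma}

\begin{proof}
Each joint density is at least $(f_+^i\wedge f_-^i)(\prod_{j\ne i}f_+^j\wedge\prod_{j\ne i}f_-^j)$. The Kullback--Leibler divergence between the two products is at most $1/2$. By Pinsker's inequality, their minimum has integral at least $1/2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:fdr}}

Let $\phi$ equal $p/2$ on $(0,1/2]$ and $-1$ on $(a_0,1]$, and let it take the constant value on $(1/2,a_0]$ for which $\int\phi=0$. Give the first $\lfloor\eta m\rfloor$ hypotheses the alternative density $2\I_{(0,1/2]}$ and the others $1+\phi$. For $a_0$ close to one, the model lies in $\mathcal P_m$. Every $L_i$ is at least $(1-p)/(1+p)\ge1-2p$. Conditioning on the $p$-values shows that the FDR is at least $1-2p$ times the probability of making a rejection. We choose $a_0$ and $\eta\in(0,1/2)$ so that this probability tends to one.

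The function $\kappa(t)=\KL(f^1\|1+t\phi)$ is strictly convex on $[0,1)$, with $\kappa(1)=\infty$. For fixed $t<1$, as $a_0\to1$,
\[
\kappa'(t)\to-\frac p4\Big(\frac{1+p}{1+tp/2}-\frac{1-p}{1-tp/2}\Big)<0.
\]
Fix $a_0$ so that the minimizer $t^*$ of $\kappa$ exceeds $1-\alpha/2$. Since $t^*>p$, the vector equal to $1+t^*\phi$ on the first group and to the truth $1+p\phi$ on the second is a candidate in the common-alternative model. By the law of large numbers,
\[
m^{-1}\sum_i\log(f^i/\hat q^i)(x_i)\le\eta\kappa(t^*)+o_p(1).
\]

The arrays $\log(g^i+\eta^2)$, $\bg\in\mathcal C_m$, obey a uniform law of large numbers. With $g^i\wedge\Lambda$ in place of $g^i$, this follows from Lemma \ref{lem:ent}(a) and (\ref{eq:max}) after rescaling. Since $g^i(x)\le1/x$, the truncation error is at most $\log_+\{1/(\Lambda x_i)\}$, whose mean is at most $2/\Lambda$. Put $\tilde q^i=(\hat q^i+\eta^2)/(1+\eta^2)$. As $\hat\bq\in\mathcal C_m$, with probability tending to one,
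\[
m^{-1}\sum_i\KL(f^i\|\tilde q^i)\le\eta\kappa(t^*)+2\eta^2.
\]
The terms are nonnegative. For large $m$ there are therefore indices $\sqrt m<i\le\eta m<j$ with
\begin{equation}\label{eq:pair}
\KL(f^1\|\tilde q^i)\le\kappa(t^*)+3\eta,\qquad\KL(1+p\phi\|\tilde q^j)\le C\eta.
\end{equation}

For small $\eta$ we have $\tilde q^j\not\equiv1$, so the common alternative forces $\tilde q^i-1$ to be a nonnegative multiple of $\tilde q^j-1$. Consider any sequence of pairs of densities that have this property and satisfy (\ref{eq:pair}) with $\eta\to0$. Then $\tilde q^j\to1+p\phi$ in $L_1$, and the multiples are bounded because $\int|\tilde q^i-1|\le2$. Thus every subsequence of $\tilde q^i$ has an $L_1$ limit point $1+t\phi$ with $t\in[0,1]$. Lower semicontinuity of $\KL$ forces $t=t^*$. Consequently, for a small fixed $\eta$, (\ref{eq:pair}) makes $\hat q^i$ so close to $1+t^*\phi$ in $L_1$ that
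\[
\breve\pi_{0i}\le\alpha,\qquad\hat q^i(1/4)\ge4\int_{1/4}^{1/2}\hat q^i>1.
\]
The fitted null probabilities are monotone, so $\breve\pi_{0k}\le\alpha$ and $\hat q^k(1/4)>1$ for every $k\le i$. With probability tending to one, some $k\le\sqrt m$ has $x_k\le1/4$. Then $\hat L_k\le\alpha$, and the procedure makes a rejection. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}

(a) Let $N=\lceil m^{1/5}\rceil$, $h=1/(8N)$ and $z_j=1/8+(2j-1)h$ for $j\le N$. The cells $J_j=(z_j-h,z_j+h]$ partition $(1/8,3/8]$. Split the list into $N^2$ blocks whose sizes differ by at most one. Let $\pi_{0i}=1/2$. For signs $\omega_{kj}=\pm1$ and $i$ in block $k$, set
\[
f_{1i}(x)=2+\Big(1-\frac k{2N^2}\Big)(2-8x)+h\sum_{j=1}^N\omega_{kj}\beta'\Big(\frac{x-z_j}h\Big)
\]
for $x\le1/2$, and $f_{1i}=0$ beyond. This is a density bounded by $4$, with slope at most $-3$ on $(0,1/2)$. Without the last term, the distribution functions of consecutive blocks differ by $(x-2x^2)/N^2$, which is at least $6h^2$ on $[1/8,3/8]$. The last term changes each distribution function by at most $h^2$, and only on that interval. So all these models lie in $\mathcal P_m$.

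Flipping $\omega_{kj}$ changes $f^i$ by $\pm h\beta'((x-z_j)/h)$ for $i$ in block $k$. The sum in the hypothesis of Lemma \ref{lem:two} is at most $(2m/N^2)\cdot4h^3\le1/64$. For such an $i$, apply the lemma with
\[
U_\pm=\int_{J_j}|\tilde f^i-f_\pm^i|,\qquad\text{and with}\qquad U_\pm=\I\{x_i\in J_j\}\Big|\hat L_i-\frac1{2f_\pm^i(x_i)}\Big|.
\]
Since $1/2\le f_\pm^i\le5/2$, both choices give $E_+U_++E_-U_-\ge ch^2$. Average over all signs, sum over $i$ and $j$, and divide by $m$. Both average risks are at least $cNh^2\ge cm^{-1/5}$.

(b) Since $T_\lambda(f^1)\le B\lambda^{-a}$, every $I=[0,\Lambda]$ satisfies $\mathcal E_I(f^m)-\mathcal E_I(f^1)\le1+B/a$. Both $f^i$ and $\bar f^i$ lie between the minimum and the maximum of the densities in their bin. Lemma \ref{lem:env} with $\Lambda\to\infty$ gives
\begin{equation}\label{eq:bias}
H_m^2(\bar\ff,\ff)\le C/K.
\end{equation}

Now use the second setting, in which $\hat\bg=\check\ff$, and put $r_m=(K/m)^{1/3}$. For $r\in[r_m,2]$, apply Lemma \ref{lem:max} to $\{\bg\in\mathcal K:H_m(\bg,\bar\ff)\le r\}$ with $t=mr_m^2$. By (\ref{eq:mom}) we may take $\sigma=3r\wedge2$. The supremum of $Z$ over this set is at most
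\[
C\{\sqrt{Kr/m}+K/(mr)+rr_m+r_m^2\}\le Crr_m.
\]
Take a union bound over $r=2^jr_m$. Outside an event of probability $O(1/m)$, we get $Z(\check\ff)\le Cr_m\{H_m(\check\ff,\bar\ff)\vee r_m\}$. Then (\ref{eq:basic1}) yields
\begin{equation}\label{eq:var}
H_m^2(\check\ff,\bar\ff)+\frac1m\sum_i\rho^2(\check f^i/\bar f^i)(x_i)\le Cr_m^2.
\end{equation}
The left side is bounded, so the bound also holds in expectation. Since $r_m^2+1/K\le Cm^{-2/5}$, the Hellinger claim follows.

Under (A3), the plug-in Lfdr of any $\bg$ satisfies
\begin{equation}\label{eq:lfdr}
|\hat L_i-L_i|\le C\{|\hat\pi_{0i}-\pi_{0i}|+|\rho(g^i/f^i)(x_i)|\}.
\end{equation}
If the ratio $g^i/f^i$ lies in $[1/4,4]$, this follows from $f^i\ge\varepsilon$. Otherwise $|\rho|\ge1$. The estimator (\ref{eq:storey}) is unbiased for the bin average of the monotone sequence $\pi_{0i}$, and its variance is at most $CK/m$. Hence
\begin{equation}\label{eq:pi}
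\frac1m\sum_iE(\hat\pi_{0i}-\pi_{0i})^2\le C(K/m+1/K)\le Cm^{-2/5}.
\end{equation}
Finally, $|\rho(r_1r_2)|\le C\{|\rho(r_1)|+|\rho(r_2)|\}$, and $m^{-1}\sum_iE\rho^2(\bar f^i/f^i)(x_i)\le8H_m^2(\bar\ff,\ff)$. Combining (\ref{eq:bias})--(\ref{eq:pi}) gives the bound on $E\Delta_2$. \qed

\subsection{Proof of Theorem \ref{thm:mle}}

Use the first setting. By Lemma \ref{lem:ent}(b) and (\ref{eq:max}) with $t=m^{1/3}$, we have $\sup_{\mathcal C_m}Z\le Cm^{-1/3}$ with probability at least $1-\exp(-m^{1/3})$. On this event both terms on the left of (\ref{eq:basic1}) are at most $Cm^{-1/3}$. The first term gives the Hellinger bound. The second, together with (\ref{eq:lfdr}), (\ref{eq:pi}) and $\Delta_2\le1$, gives the bound on $E\Delta_2$. \qed

\subsection{Proof of Theorem \ref{thm:stair}}

Use the first setting and put $n=m/d$, so that $n\ge m^{5/6}$ and $d\le n^{1/5}$. In group $k$ we have $f^i=1+w_k(f_1-1)$ with $w_k=3/4-k/(2d)$. In particular $1/4\le f^i\le4$. All limits below are uniform in $d$.

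\medskip\noindent\emph{Step 1: little can be gained near the truth.} We show that, with probability tending to one,
\begin{equation}\label{eq:local}
Z(\bg)\le C\Big\{\Big(\frac{\|\bg-\ff\|_m}n\Big)^{1/3}+n^{-9/20}\Big\}\qquad\text{for all }\bg\in\mathcal C_m.
\end{equation}
Let $I=[0,16]$. Then $\mathcal E_I(g)=\int\psi(g)$, where $\psi(y)=\int_I(y\wedge\lambda)\lambda^{-1}d\lambda$ is concave and nondecreasing, with $\psi(0)=0$ and $\psi\le16$. For $z\ge1/4$ it follows that
\[
|\psi(y)-\psi(z)|\le\frac{\psi(z)}z|y-z|\le64|y-z|.
\]
Suppose that $\|\bg-\ff\|_m\le r$, and put $e_i=\mathcal E_I(g^i)-\mathcal E_I(f^i)$. Then $\sum_i|e_i|\le64mr$. Within each group $f^i$ does not change, so $e_i$ is nondecreasing there.

The $j$th index of a group of size $n_k$ is said to have depth $j\wedge(n_k+1-j)$. For $\ell=1,2,4,\dots$ up to $n$, let $A_\ell$ be the set of indices with depth in $[\ell,2\ell)$. These sets partition the list. Each has at most $2d\ell$ elements and consists of at most two intervals per group.

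Let $i\le i'$ lie in one group and have depth at least $\ell$. Compare $e_i$ with the first $\ell$ values in the group and $e_{i'}$ with the last $\ell$. This gives
\[
\mathcal E_I(g^{i'})-\mathcal E_I(g^i)=e_{i'}-e_i\le\frac2\ell\sum_{j\text{ in the group}}|e_j|.
\]
So Lemma \ref{lem:ent}(a) applies to $A_\ell$ with $\nu\le2d$ and $V=128mr/\ell$. By (\ref{eq:max}), with probability at least $1-e^{-t}$, the contribution of $A_\ell$ to $mZ(\bg)$ is at most
\[
C\{(d\ell)^{2/3}(mr/\ell)^{1/3}+\sqrt{d\ell(d+t)}\}
\]
for all such $\bg$. Both terms grow geometrically along the values of $\ell$. Summing them gives
\[
Z(\bg)\le C\{(r/n)^{1/3}+\sqrt{(d+t)/m}\}.
\]
Take $t=m^{1/10}$, and a union bound over $\ell$ and over the powers of two $r\in[1/m,2]$. This proves (\ref{eq:local}).

\medskip\noindent\emph{Step 2: a competitor with large likelihood.} We show that, with probability tending to one, there is a data-dependent $\bg\in\mathcal C_m$ with $g^i\le2f^i$ and
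\begin{equation}\label{eq:gain}
\frac1m\sum_i\log\frac{g^i(x_i)}{f^i(x_i)}\ge cn^{-2/5}.
\end{equation}
Let $\tau=\eta n^{-1/5}$ and $h=\{\tau/(8n)\}^{1/3}$, where $\eta\le1/2$ is an absolute constant chosen below. Then $\tau\le1/(2d)$. If $i$ is the $j$th index of group $k$, put
\[
\tilde w_i=w_k+\tau(1-j/n_k),\qquad \tilde f^i=1+\tilde w_i(f_1-1).
\]
We have $\tilde w_i\in[1/4,3/4]$. Also $\tilde w_i-\tilde w_{i+1}\ge\tau/(2n)$ for every $i<m$, including at group boundaries. On $J=[1/8,3/8]$ we have $f_1'=-8$ and $F_1(x)-x\ge5/16$. Hence
\begin{equation}\label{eq:room}
(\tilde f^i)'\le-2,\qquad\tilde F^i-\tilde F^{i+1}\ge h^3\qquad\text{on }J.
\end{equation}

Call $i$ \emph{isolated} if $x_i\in[1/6,1/3]$ and no $j\ne i$ has both $|j-i|\le3/h$ and $|x_j-x_i|\le2h$. Define
\[
G^j(x)=\tilde F^j(x)+h^2\sum_{i\text{ isolated}}(1-h|j-i|)_+\,\beta\Big(\frac{x-x_i}h\Big).
\]
For large $m$ we have $h\le1/32$, and the perturbation is supported in $J$. For given $x$ and $j$, at most one isolated $i$ has $|x-x_i|<h$ and a nonzero coefficient in row $j$ or row $j+1$. Indeed, two such indices would differ by at most $2/h+1$, and their $p$-values by at most $2h$. Therefore the perturbation has second derivative at most $1$ in absolute value, and it changes by at most $h^3$ between consecutive rows. Its first derivative is at most $h$ in absolute value. By (\ref{eq:room}), $\bg\in\mathcal C_m$. Since $|g^j-f^j|\le3\tau+h$, we also have $g^j\le2f^j$ for large $m$. By the definition of isolation,
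\[
g^j(x_j)=\tilde f^j(x_j)+h\beta'(0)\,\I\{j\text{ is isolated}\}.
\]

Each index is isolated with probability at least $(1-16h)^{6/h}/24\ge c_0$, where $c_0>0$ is absolute. The events for two indices more than $6/h$ apart are independent. The number of isolated indices thus has variance at most $m(12/h+1)=o(m^2)$, and it exceeds $c_0m/2$ with probability tending to one. On that event,
\[
m^{-1}\sum_j\log(g^j/\tilde f^j)(x_j)\ge ch.
\]
Next, $|\tilde f^j/f^j-1|\le12\tau$, and this ratio has mean one under $f^j$. So $\log(\tilde f^j/f^j)(x_j)$ has mean at least $-C\tau^2$ and variance at most $C\tau^2$. Since $m\tau^2\to\infty$, Chebyshev's inequality shows that the average of these terms is at least $-C\tau^2$ with probability tending to one. The left side of (\ref{eq:gain}) is then at least
\[
ch-C\tau^2=(c\eta^{1/3}/2-C\eta^2)n^{-2/5},
\]
where $c$ and $C$ do not depend on $\eta$. A small fixed $\eta$ gives (\ref{eq:gain}).

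\medskip\noindent\emph{Step 3: proof of (a).} Write $H=H_m(\hat\ff,\ff)$. By (\ref{eq:basic1}) and (\ref{eq:local}), $H^2\le C\{(H/n)^{1/3}+n^{-9/20}\}$, so $H\le Cn^{-1/5}$. By (\ref{eq:basic2}), (\ref{eq:gain}) and (\ref{eq:local}),
\[
cn^{-2/5}\le Z(\hat\ff)\le C\{(\|\hat\ff-\ff\|_m/n)^{1/3}+n^{-9/20}\}.
\]
As $n^{-9/20}=o(n^{-2/5})$, this forces $\|\hat\ff-\ff\|_m\ge cn^{-1/5}$.

\medskip\noindent\emph{Step 4: proof of (b).} Now $n^{-1/5}\asymp m^{-1/6}$. Let $\rho_+$ be the positive part of $\rho$. For numbers $g\ge0$ and $f>0$,
\[
f\rho_+(g/f)\ge\tfrac23\{(g\wedge4f)-f\}_+\ge\tfrac23(g-f)_+-\tfrac83(\sqrt g-\sqrt f)^2.
\]
The arrays $-\rho_+(g^i/f^i)$, $\bg\in\mathcal C_m$, have entropy at most $C/u^3$. By (\ref{eq:max}) and part (a), with probability tending to one,
\[
\frac1m\sum_i\rho_+(\hat f^i/f^i)(x_i)\ge\frac13\|\hat\ff-\ff\|_m-\frac{16}3H^2-Cm^{-1/3}\ge cm^{-1/6}.
\]
If $r=\hat f^i(x_i)/f^i(x_i)\ge1$, then $L_i-\hat L_i\ge L_i(1-1/r)-4|\hat\pi_{0i}-\pi_{0i}|$. Here $L_i\ge1/16$ and $1-1/r\ge3\rho_+(r)/8$. Therefore
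\[
\Delta_1\ge cm^{-1/6}-\frac4m\sum_i|\hat\pi_{0i}-\pi_{0i}|.
\]
The last term is $o_p(m^{-1/6})$, by (\ref{eq:pi}) or by assumption. \qed

\subsection{Proof of Corollary \ref{cor:reg}}

Conditioning on the $p$-values gives
\[
\mathrm{Reg}(\lambda)=E\sum_i|\lambda-L_i|\,\big|\delta_i(\lambda)-\I\{L_i\le\lambda\}\big|.
\]
If $\delta_i(\lambda)=\I\{\hat L_i\le\lambda\}$ with $\hat L_i\in[0,1]$, the integral over $\lambda$ equals $mE\Delta_2/2$. For a general family, put $\hat L_i=1-\int_0^1\delta_i(\lambda)d\lambda$. On one side of $L_i$, the set of $\lambda$ where $\delta_i$ differs from the oracle has measure at least $|\hat L_i-L_i|$. So the integral is at least $mE\Delta_2/2\ge m(E\Delta_1)^2/2$. The claims now follow from Theorems \ref{thm:minimax}--\ref{thm:stair}. \qed

\subsection{Proof of Theorem \ref{thm:level}}

(a) Let $K=\lceil m^{1/3}\rceil$ and $n=\lfloor m/K\rfloor$. Split the first $nK$ indices into $K$ bins of size $n$. Call $\bc$ binned if it is constant on each bin and zero on the remaining indices. Put
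\[
R(\bc)=\sum_i\I\{x_i\le c_i\},\quad V(\bc)=\sum_i(1-\theta_i)\I\{x_i\le c_i\},\quad\hat V(\bc)=\sum_i\frac{c_i\I\{x_i>a_0\}}{1-a_0}.
\]
Under (A3), $EV(\bc)=E\hat V(\bc)=\EFP(\bc)$. For binned $\bc$, the summands of $R$, $V$ and $(1-a_0)\hat V$ form classes of entropy at most $K\log\lceil u^{-2}\rceil\le CK/u$. To see this, bracket the threshold in each bin by quantiles of the bin's average distribution for $R$ and $V$, and by a regular grid for $\hat V$. Apply (\ref{eq:max}) with $t=K$ to these classes and their negatives. There is a constant $D=D(a_0)\ge1$ and an event $\Omega$ of probability at least $1-6e^{-K}$ on which all three processes stay within $\zeta=Dm^{2/3}$ of their means.

The procedure maximizes $R-\hat V$ over binned $\bc$ subject to $\hat V\le\alpha R-3\zeta$, and it rejects nothing if no $\bc$ is feasible. The maximum is attained, since each threshold can be lowered to an observed $p$-value or to zero. On $\Omega$, every feasible $\bc$ has $V\le\alpha R-\zeta$. For large $m$ it follows that
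\[
\mathrm{FDR}\le\alpha-\zeta/m+6e^{-K}\le\alpha.
\]

Assume (A4), and let $\bc^*$ attain $\ETP^*$. Put $\eta=(5\zeta+n+K)/(sm)$ and $\bc'=(1-\eta)\bc^*+\eta\bc^0$. By concavity, $\Psi(\bc')\ge\eta sm$ and $\ETP(\bc')\ge\ETP^*-\eta m$. Define a binned $\bc''$ by giving bin $k<K$ the average of $\bc'$ over bin $k+1$, and giving bin $K$ the value zero. The functions $(1-\pi_{0i})F_{1i}$ are concave and nonincreasing in $i$, while $\pi_{0i}$ is nondecreasing. Jensen's inequality therefore gives
\[
\ETP(\bc'')\ge\ETP(\bc')-n-K,\qquad\EFP(\bc'')\le\EFP(\bc').
\]
So $\Psi(\bc'')\ge5\zeta$, and $\bc''$ is feasible on $\Omega$. On that event the selected thresholds satisfy
\[
R-V\ge\ETP(\bc'')-4\zeta\ge\ETP^*-Cm^{2/3},\qquad V-\alpha R\le-\zeta.
\]
Since $mP(\Omega^c)\to0$, taking expectations proves both claims.

(b) Let $K=2\lceil m^{1/3}\rceil$ and $n=\lfloor m/K\rfloor$, and form bins as in (a). Put
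\[
u=\frac1{2K},\qquad t_k=1-\frac kK,\qquad\alpha'=\frac\alpha{1-\alpha},\qquad\gamma=\alpha'\Big(\frac{11}3-\frac1{6K}\Big)\in[3\alpha',1].
\]
Take signs $\omega_k=\pm1$ with $\omega_{2j}=-\omega_{2j-1}$. In bin $k$, let $\pi_{0i}=1/2$ and
\[
\gamma f_{1i}=(4+t_k)\I_{(0,\gamma/8]}+(2+\omega_ku)\I_{(\gamma/8,\gamma/4]}+\Big(1-\frac{t_k+\omega_ku}2\Big)\I_{(\gamma/4,\gamma/2]}.
\]
The remaining indices have $\pi_{0i}=1$ and the alternative of bin $K$. Both $t_k$ and $t_k+\omega_ku$ are nonincreasing, so (A1) holds. Also $f_{1i}\le2/\alpha$ gives (A2), and (A3) is clear. The threshold $\gamma/8$ on all bins has $\Psi\ge nK\alpha/48$, which gives (A4).

Let $q=2/\gamma$. Consider the threshold rule that rejects $i\le nK$ when $f_{1i}(x_i)>q$. For every choice of signs, it has
\[
\ETP^\circ=\frac{nK}{16}\Big(\frac{11}2-\frac1{4K}\Big),\qquad\EFP^\circ=\frac{3nK\gamma}{32}=\alpha'\ETP^\circ.
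\]
Hence $\ETP^*\ge\ETP^\circ$. This rule maximizes $U=\ETP-q\,\EFP$ term by term, and its value is $U^\circ=(1-q\alpha')\ETP^\circ$, where $q\alpha'\le2/3$. Any procedure with $\mathrm{mFDR}\le\alpha$ has $U\ge(1-q\alpha')\ETP$. Therefore
\[
\ETP^*-\ETP\ge U^\circ-U.
\]

If $i$ is in bin $k$ and $x_i\in(\gamma/8,\gamma/4]$, the maximizing rule rejects exactly when $\omega_k=1$. Each disagreement with it there lowers $U$ by $|f_{1i}-q|/(1+f_{1i})\ge u/4$. When one pair of signs is flipped, the sum in the hypothesis of Lemma \ref{lem:two} is at most $nu^2\le1/32$. Apply that lemma to the indicators of such a disagreement at $i$ under the two models, with $w=\I_{(\gamma/8,\gamma/4]}$. Since $\int w\,(f_+^i\wedge f_-^i)\ge1/16$, the expected number of disagreements, averaged over the signs, is at least $nK/64$. For some choice of signs, $U^\circ-U\ge nKu/256\ge cm^{2/3}$. \qed

\end{document}
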